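# Auditing the Rao-Blackwellized Predictor Test: Type-I error control under arbitrary misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rao-Blackwellized Predictor Test (RBPT) of Polo, Sun and Banerjee tests conditional independence by comparing a predictor with its average over a fitted law of $X\mid Z$. Its Type-I error is controlled when the error of that law is at most a Jensen gap, and tends to one otherwise. We remove this condition by adding an audit that can overturn a rejection. The audited test has pointwise asymptotic level $\alpha$ under every conditionally independent distribution and for every learning algorithm. Under the assumptions of the original theorem, and with suitable tuning, it keeps the rejection probability of the RBPT uniformly wherever either model is good enough. For strongly convex losses, its Type-I error also vanishes uniformly over equicontinuous classes satisfying those assumptions. For squared loss and an accurate predictor, it detects dependence at essentially the predictor's learning rate. A converse identifies exactly which monotone power regions are compatible with pointwise validity.

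## 1 Introduction

Many tests of conditional independence (CI) are built from fitted models. When a model is misspecified, its error persists as the sample grows, and the test may mistake that error for dependence.

Polo, Sun and Banerjee [1] designed the RBPT for this situation. It fits a predictor of $Y$ from $(X,Z)$, averages it over a fitted law of $X\mid Z$, and rejects if averaging makes the predictions significantly worse. Their main theorem gives its rejection probability on $n$ test points:

$$
\mathbb E_P[\varphi^{\rm RBPT}]=1-\Phi\big(\tau_\alpha-\sqrt n\,\Omega_P/\sigma_P\big)+o(1),\qquad \Omega_P=\Omega_{P,1}-\Omega_{P,2}. \tag{1}
$$

Here $\Omega_{P,1}$ measures the error of the fitted law and $\Omega_{P,2}$ is a Jensen gap. The test is therefore valid if $\Omega_{P,1}\le\Omega_{P,2}$, and otherwise its Type-I error tends to one. The theorem also requires convergence rates, a bounded chi-square divergence, a variance bounded away from zero, and a test set that is small relative to the learning rate.

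We show that a modified test needs none of these conditions for pointwise Type-I error control. Our contributions are the following.

- We introduce the audited RBPT, which has pointwise asymptotic level $\alpha$ at **every** CI distribution, for **every** learner (Theorem 4.1).
- Under the assumptions of [1], it keeps the uniform level guarantee of the RBPT. It still satisfies (1) uniformly wherever the predictor or the fitted law is good enough, with no smoothness assumption. At the fixed nulls where the RBPT's Type-I error tends to one, ours tends to zero (Theorem 4.3 and Corollary 4.4).
- For squared loss and a predictor with mean squared error of order $m^{-\gamma}$, it detects risk gaps of any order larger than $m^{-\gamma}+1/n$, under an overlap condition (Theorem 4.5). Formula (1) resolves only gaps of order $n^{-1/2}\gg m^{-\gamma/2}$.
- We characterize the monotone power regions that pointwise valid tests can guarantee, and show that the audited RBPT attains all of them (Theorem 5.1).

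## 2 Preliminaries

**Conditional independence testing.** Let $(X,Y,Z)\sim P$ take values in Euclidean spaces, and let $\mathcal H_0$ be the set of all laws with $X\perp Y\mid Z$. We have $m$ training and $n$ test observations, all i.i.d. from $P$. Throughout, $n=n(m)\to\infty$ as $m\to\infty$. A test $\varphi$ has *pointwise level* $\alpha\in(0,1)$ on a class if $\limsup_m\mathbb E_P\varphi\le\alpha$ for each $P$ in it.

**Learners and losses.** A *learner* is a fixed sequence of measurable rules, possibly randomized. The $k$-th rule maps $k$ observations to a predictor $\hat g_k(x,z)$ and a conditional law $\hat Q_k$ for $X\mid Z$. The Rao-Blackwellized predictor is $\hat h_k(z)=\int\hat g_k(x,z)\,\hat Q_k(dx\mid z)$. The following assumption, as in [1], concerns only the analyst's choices and holds throughout.

**Assumption 2.1.** Predictors take values in a compact convex set $\mathcal U\subset\{u:\|u\|_1\le M\}$. The loss $\ell$ is measurable, and each $\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\mathcal U$ for the Euclidean norm $\|\cdot\|$.

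We rescale the loss so that $|\ell(u,y)-\ell(u',y)|\le1$. Subtracting a function of $y$ changes no loss difference, so we also take $|\ell|\le1$. Let $\kappa\ge0$ be such that every $\ell(\cdot,y)-\frac\kappa2\|\cdot\|^2$ is convex. The value $\kappa=0$ is always allowed.

**Notation.** The symbol $\mathsf E$ averages over a fresh draw $(X,Y,Z)\sim P$ with all fitted objects held fixed, whereas $\mathbb E_P$ averages over everything. We write

$$
R(g)=\mathsf E\,\ell(g(X,Z),Y),\qquad \bar\ell(u,z)=\int\ell(u,y)\,dP_{Y\mid Z=z}(y).
$$

The infimum of $R$ over predictors that depend only on $Z$ is $R_Z^*$. Let $\tau_\alpha=\Phi^{-1}(1-\alpha)$, $x^+=\max\{x,0\}$ and $[x]_t=\min\{x^+,t\}$. The symbols $O_{\mathcal P}$ and $o_{\mathcal P}$ denote stochastic orders that hold uniformly over a class $\mathcal P$.

**Related work.** The conditional randomization test [2] is robust up to a total variation error [3]. Doubly robust analyses replace that error, wholly or in part, by a product of two errors [4, 5, 6, 7]. Recent results of this kind cover loss differences and sequential tests [8, 9, 10]. These guarantees need the relevant errors to be small, so they do not cover fixed misspecification of both models.

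Shah and Peters [4] showed that uniform level over all nulls rules out power. Sutherland [11] showed that pointwise level rules out consistency against all alternatives; see also [12]. The closest positive result is [11, Lemma 1.6 and Proposition 1.7]. It gives a test with pointwise level on $\mathcal H_0$ and limiting power above $\alpha$ at every alternative, but that test is consistent only when dependence exceeds a fixed threshold. Ours needs no such threshold on the alternatives that the learner handles well. It does not promise power above $\alpha$ everywhere.

Several of our ingredients have precedents. Nearest neighbours are used to imitate the null in [15], and miscalibration is measured empirically in [16]. For squared loss, one of our two evidence statistics is the bias-corrected statistic of [14], which is related to that of [5]. The margin in our first step serves the same purpose as the added noise of [18] and the variance inflation of [19]. The two-case proof of Theorem 4.1 is in the spirit of topological criteria for testability [13, 12].

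## 3 The RBPT under misspecified inductive biases

Write $\hat g=\hat g_m$ and $\hat h=\hat h_m$. On the test set, let

$$
T_i=\ell(\hat h(Z_i),Y_i)-\ell(\hat g(X_i,Z_i),Y_i),
$$

with empirical mean $\bar T$ and empirical variance $\hat\sigma^2$. The RBPT rejects when $\sqrt n\,\bar T>\tau_\alpha\hat\sigma$. Its analysis in [1] uses two assumptions on a class $\mathcal P$.

**Assumption 3.1.** There are $\gamma>0$ and limiting models $g^*,Q^*$, depending on $P$, such that

$$
\mathsf E\|\hat g_m-g^*\|^2=O_{\mathcal P}(m^{-\gamma}),\qquad \mathsf E\,d_{\rm TV}(\hat Q_m,Q^*)=O_{\mathcal P}(m^{-\gamma}).
$$

**Assumption 3.2.** There is $\Lambda<\infty$ such that $\mathsf E\,\chi^2(Q^*\|P_{X\mid Z})\le\Lambda$ for all $P\in\mathcal P$.

Let $h^*$ and $h_P$ be the averages of $g^*(\cdot,z)$ under $Q^*$ and $P_{X\mid Z}$, respectively. Put $T^*=\ell(h^*(Z),Y)-\ell(g^*(X,Z),Y)$ and

$$
\Omega_P=\mathsf ET^*,\qquad \sigma_P^2=\operatorname{Var}T^*,\qquad S_P=\mathsf E|T^*|,\qquad W_P=\mathsf E\|g^*-h_P\|^2.
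$$

The two parts of $\Omega_P$ are $\Omega_{P,1}=R(h^*)-R(h_P)$ and $\Omega_{P,2}=R(g^*)-R(h_P)$. The theorem of [1, Section 4] states that (1) holds uniformly over $\mathcal P$ under these assumptions, provided that $\inf_{\mathcal P}\sigma_P>0$ and $n=o(m^\gamma)$.

A positive $\Omega_P$ can come from dependence or from misspecification. To separate the two, define

$$
C(g)=\mathsf E\,\bar\ell(g(X,Z),Z)-R(g),\qquad C_P=C(g^*).
$$

This is the increase in risk when $X$ is redrawn from its true conditional law, as in the conditional predictive impact of [17]. Under the null, $C(g)=0$ for every $g$.

Nearest neighbours estimate $C_P$ consistently under every distribution, but at no guaranteed rate. Such an estimate can be compared with a fixed positive threshold, but not safely with a vanishing one. The next section lets the learner's own behaviour set the threshold.

## 4 A test that is valid under arbitrary misspecification

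The audit compares two numbers. The *claim* is the size of the effect that the learner reports, at the full training size or at smaller ones. The *evidence* estimates how much of that effect is due to dependence. A rejection stands only if the evidence is large enough for the claim.

The evidence uses the nearest-neighbour estimate

$$
\hat\ell(u,z)=\frac1j\sum_{i\in N(z)}\ell(u,Y_i),\qquad j=\lceil\sqrt m\,\rceil,
$$

where $N(z)$ indexes the $j$ training points whose $Z_i$ are closest to $z$. To avoid ties, we append to $Z$ an independent uniform coordinate that the learner ignores. Let $\hat f(z)$ be the minimum-norm minimizer of $\hat\ell(\cdot,z)$ over $\mathcal U$.

A tuning is *admissible* if it consists of:

- margins $t_k>0$ and tolerances $r_k\ge0$, with $t_m\to0$, $nt_m\to\infty$ and $r_m/t_m\to0$;
- a weight $\lambda\in[0,1]$ and a nondecreasing 1-Lipschitz function $\omega$ on $[0,1]$, with $\omega(0)=0$ and $\omega(u)>0$ for $u>0$;
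- positive integers $K,B$ depending on $m$, with $K\to\infty$, $KB\le m$ and $\eta_m:=K(n^{-1/2}+B^{-1/2})\to0$.

For example, $K=\lfloor\min(m,n)^{1/5}\rfloor$ and $B=K^3$ will do. Set $s_m=t_m+\sqrt{\eta_m}$.

> **Algorithm 1: the audited RBPT**
>
> 1. **Screen.** Set $\varphi^0=\mathbf 1\{\bar T\ge\tau_\alpha\hat\sigma/\sqrt n+t_m\}$.
> 2. **Learning curve.** Take $B$ disjoint blocks of $K$ training points. For each $k\le K$ and $b\le B$, fit the learner on the first $k$ points of block $b$, and let $\bar T_{k,b}$ be the resulting mean loss difference on the test set. Put $\hat v_k=B^{-1}\sum_b[\bar T_{k,b}]_{t_k}$.
> 3. **Claim.** Set $\hat V=\max\big\{\bar T,\ \frac\lambda n\sum_i|T_i|,\ \max_{k\le K}(\hat v_k-r_k)\big\}$.
> 4. **Evidence.** With $\hat g_{(i)}=\hat g(X_i,Z_i)$, define
> $$\hat G(f)=\frac1n\sum_{i=1}^n\Big[\ell(f(Z_i),Y_i)-\ell(\hat g_{(i)},Y_i)-\hat\ell(f(Z_i),Z_i)+\hat\ell(\hat g_{(i)},Z_i)\Big].$$
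> Set $\hat D=\max\{0,\hat G(\hat h),\hat G(\hat f)\}$.
> 5. **Return** $\varphi=\varphi^0\cdot\mathbf 1\{\hat D+s_m\ge\omega(\hat V)\}$.

Since $\varphi\le\varphi^{\rm RBPT}$, every Type-I error bound for the RBPT also holds for $\varphi$. Our first result uses neither assumption of Section 3.

**Theorem 4.1.** *For every learner, every admissible tuning and every $P\in\mathcal H_0$,*

$$
\limsup_{m\to\infty}\mathbb E_P\varphi\le\alpha.
$$

To preserve power, the tuning must be lenient enough for the class of interest. Define

$$
\delta_k=\mathsf E\|\hat g_k-g^*\|+\mathsf E\|\hat h_k-h^*\|,\qquad \bar r_k=\sup_{P\in\mathcal P}\mathbb E_P\min\{t_k,L\delta_k\}.
$$

**Assumption 4.2.** (i) $m^{\gamma/2}t_m\to\infty$, and $r_k\ge\bar r_k$ for all $k$. (ii) $\omega(u)\le u^2/(1+\sqrt\Lambda)^2$ for all $u$, and $\lambda^2L^2\le\kappa/2$.

Such an admissible tuning exists for every class satisfying Assumptions 3.1 and 3.2, because Lemma B.4 gives $\bar r_k=o(t_k)$. If $n=o(m^\gamma)$, one can take $t_m=n^{-3/4}+(nm^\gamma)^{-1/4}$, which is $o(n^{-1/2})$. By Theorem 4.1, a wrong guess of these constants cannot affect pointwise validity.

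Let $\mathcal P^\dagger$ consist of the $P\in\mathcal P$ that satisfy at least one of

$$
R(g^*)\le R_Z^*, \tag{2}
$$

$$
2ML\,\mathsf E\,d_{\rm TV}(Q^*,P_{X\mid Z})\le(\kappa/2-\lambda^2L^2)\,W_P. \tag{3}
$$

Condition (2) covers every alternative at which the Type-II error bound of [1] promises power at least $\alpha$. Condition (3) holds whenever $Q^*$ is correct. Under the null, with squared loss and $\lambda=0$, it is the total variation condition of [1].

Finally, put

$$
\hat e_m=\mathsf E\sup_{u\in\mathcal U}|\hat\ell(u,Z)-\bar\ell(u,Z)|.
$$

Call a class $\mathcal L$ *learnable* if $\sup_{\mathcal L}\mathbb E_P\hat e_m\to0$, at any rate. Every single distribution forms a learnable class. So does any class with $Z\in[0,1]^d$ on which the functions $\bar\ell(u,\cdot)$ share a modulus of continuity (Lemma B.2).

**Theorem 4.3.** *Suppose that the tuning is admissible and that Assumptions 3.1, 3.2 and 4.2(i) hold. Let $V_P=\max\{\Omega_P,\lambda S_P\}$.*

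*(a) Uniformly over $P\in\mathcal P$ with $\Omega_P\le0$, we have $\mathbb E_P\varphi\le\mathbb E_P\varphi^0\le\alpha+o(1)$.*

*(b) Let $\mathcal L\subset\mathcal P$ be learnable and let $\epsilon>0$. Uniformly over $P\in\mathcal L$ with $|C_P^+-\omega(V_P)|\ge\epsilon$,*

$$
\mathbb E_P\varphi=\mathbf 1\{C_P>\omega(V_P)\}\,\mathbb E_P\varphi^0+o(1).
$$

*In particular, $\mathbb E_P\varphi\to1$ at each fixed $P\in\mathcal P$ with $\Omega_P>0$ and $C_P>\omega(V_P)$.*

*(c) If Assumption 4.2(ii) also holds, then $\sup_{P\in\mathcal P^\dagger}\mathbb P_P(\varphi\ne\varphi^0)\to0$.*

*(d) If $\inf_{\mathcal P}\sigma_P>0$ and $t_m=o(n^{-1/2})$, then $\varphi^0$ satisfies (1) and $\mathbb P_P(\varphi^0\ne\varphi^{\rm RBPT})\to0$, both uniformly over $\mathcal P$.*

Parts (a)–(c) need no variance bound and allow $n$ to be as large as $m$ or larger. Part (a) therefore covers the null case in which $g^*$ is the Bayes predictor and $Q^*$ is wrong. Part (c) does not need the nearest-neighbour estimate to be accurate: convexity makes the evidence large enough for every realization of $\hat\ell$.

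**Corollary 4.4 (Comparison with the RBPT).** *Suppose that Assumptions 3.1 and 3.2 hold, that $\inf_{\mathcal P}\sigma_P>0$ and that $n=o(m^\gamma)$. Use an admissible tuning that satisfies Assumption 4.2 with $t_m=o(n^{-1/2})$.*

*(Type-I error) The test has pointwise level $\alpha$ on all of $\mathcal H_0$. At each null in $\mathcal P$ with $\Omega_P>0$, we have $\mathbb E_P\varphi^{\rm RBPT}\to1$ and $\mathbb E_P\varphi\to0$. If $\lambda>0$, which is allowed when $\kappa>0$, then every learnable $\mathcal L\subset\mathcal P$ satisfies*

$$
\sup_{P\in\mathcal L\cap\mathcal H_0}\mathbb E_P\varphi\to0.
$$

*(Power) Uniformly over $\mathcal P^\dagger$,*

$$
\mathbb E_P\varphi=1-\Phi\big(\tau_\alpha-\sqrt n\,\Omega_P/\sigma_P\big)+o(1).
$$

For squared loss, the margin can be much smaller. Let $f_1=\mathbb E[Y\mid X,Z]$, $f_2=\mathbb E[Y\mid Z]$ and $\Delta_P=\mathsf E(f_1-f_2)^2$.

**Theorem 4.5.** *Let $Y\in\mathcal U=[0,1]$ and $\ell(u,y)=(u-y)^2$. Suppose that, for all $P\in\mathcal P$ and all $k$,*

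$$
\mathbb E_P\,\mathsf E(\hat g_k-f_1)^2\le\epsilon_k,\qquad \chi^2(\hat Q_k\|P_{X\mid Z})\le\Lambda\ \text{ almost surely},
$$

*where $\epsilon_k\to0$. Use $\lambda=0$, $r_k=2(1+\Lambda)\epsilon_k$, $\omega(u)=u/(3+2\Lambda)$, admissible $K,B$, and any $t_m\to0$ with $t_m/(\epsilon_m+1/n)\to\infty$. Then $\varphi$ has pointwise level $\alpha$ on all of $\mathcal H_0$, and*

$$
\sup_{P\in\mathcal P:\,\Delta_P=0}\mathbb E_P\varphi\to0,\qquad \inf_{P\in\mathcal P:\,\Delta_P\ge2t_m}\mathbb E_P\varphi\to1.
$$

The laws $\hat Q_k$ need not converge here. For binary $X$ with propensities bounded away from 0 and 1, a fair coin suffices. When $n=m$ and $\epsilon_m=O(1/m)$, the detectable gap exceeds the parametric scale $1/m$ by an arbitrarily slowly growing factor.

**Other competitors.** The proof of Theorem 4.1 uses only that $\hat h_k$ is a $\mathcal U$-valued function of $Z$. It therefore also applies to the variant RBPT2 of [1], and to a separately trained competitor as in [18].

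**Power when both models are poor.** For strongly convex losses and small enough $\omega$, the audited test is consistent whenever $\Omega_P>0$ and the RBPT with the true $P_{X\mid Z}$ would also have a nonnegative gap (Appendix A.1).

**Avoiding unknown constants.** If validity is wanted only on $\mathcal P$, a simpler audit works without knowledge of $\Lambda$ or $\bar r_k$ (Appendix A.2).

## 5 The limits of any valid test

Theorem 4.3(b) gives up alternatives whose dependence $C_P$ is very small compared with $\Omega_P$. We now show that some such loss is unavoidable.

Let $X,Y\in\{-1,1\}$, let $Z$ be uniform on $[0,1]$, and take $\mathcal U=[-1,1]$ and $\ell(u,y)=(u-y)^2/4$. The learner always returns $g(x,z)=x/2$ and the uniform law on $\{-1,1\}$. Let $\mathcal P^\circ$ consist of the laws

$$
P_{a,\psi}(x,y\mid z)=\tfrac14\big[1+a\psi(z)(x+y)+a^2xy\big],
$$

where $1/2<a\le1/\sqrt2$ and $\psi:[0,1]\to[-1,1]$ is measurable. This class satisfies Assumptions 3.1 and 3.2, and $\inf_{\mathcal P^\circ}\sigma_P>0$.

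**Theorem 5.1.** *Let $\beta:(0,1]\to[0,\infty)$ be nondecreasing, and put $\mathcal A_\beta=\{P:\Omega_P>0,\ C_P>\beta(\Omega_P)\}$.*

*(a) Suppose that $\beta$ is everywhere positive. For any learner and class $\mathcal P$ satisfying Assumptions 3.1 and 3.2, some audited RBPT has pointwise level $\alpha$ on $\mathcal H_0$ and is consistent on $\mathcal A_\beta\cap\mathcal P$.*

*(b) If $\beta$ vanishes somewhere, then no test with pointwise level $\alpha$ on $\mathcal P^\circ\cap\mathcal H_0$ is consistent on $\mathcal A_\beta\cap\mathcal P^\circ$.*

*(c) If a test is consistent at some $P_{a,0}$, where the fitted law is correct and $\Omega_P>0$, then its worst-case Type-I error over $\mathcal P^\circ\cap\mathcal H_0$ tends to one.*

Thus Theorem 4.1 cannot be made uniform, and learnability cannot be dropped from Corollary 4.4. Parts (b) and (c) adapt the arguments of [11] and [4] to a family on which $\Omega_P$ stays constant. The new point is that (a) matches them.

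## 6 Conclusion

The requirement that misspecification be smaller than a Jensen gap can be removed from the RBPT. After the audit, assumptions on the learner are needed only for power and for uniformity.

**Limitations and future work.** The sample size at which the audit begins to overturn false rejections depends on $P$. It may be very large when $Z$ is high-dimensional. The optimality in Theorem 5.1 concerns regions described by $(\Omega_P,C_P)$, rather than arbitrary sets of alternatives. We report no experiments, and practical choices of $\omega$ and $r_k$ remain to be studied.

## References

1. F. Maia Polo, Y. Sun, M. Banerjee. Conditional independence testing under misspecified inductive biases. *NeurIPS*, 2023. arXiv:2307.02520.
2. E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.
3. T. Berrett, Y. Wang, R. Barber, R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.
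4. R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
5. A. Lundborg, I. Kim, R. Shah, R. Samworth. The Projected Covariance Measure for assumption-lean variable significance testing. arXiv:2211.02039.
6. S. Li, M. Liu. Maxway CRT: improving the robustness of the model-X inference. arXiv:2203.06496.
7. Z. Niu, A. Chakraborty, O. Dukes, E. Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. arXiv:2211.14698.
8. A. Reyero-Lobo, P. Neuvial, B. Thirion. Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.
9. A. Reyero-Lobo, M. Meziu, S. Arias, P. Grünwald. Sequential conditional independence testing with machine learning models. arXiv:2610.11388.
10. Z. He, D. Sutherland. Sequential kernel-based conditional independence testing via adaptive betting. arXiv:2606.18993.
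11. D. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
12. P. Boeken, E. Skapinakis, K. Genin, J. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
13. A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.
14. R. Pogodin, A. Schrab, Y. Li, D. Sutherland, A. Gretton. Practical kernel tests of conditional independence. arXiv:2402.13196.
15. J. Runge. Conditional independence testing based on a nearest-neighbor estimator of conditional mutual information. *AISTATS*, 2018.
16. M. Pan, A. de Mathelin, W. Tansey. Empirically calibrated conditional independence tests. *AISTATS*, 2026.
17. D. Watson, M. Wright. Testing conditional independence in supervised learning algorithms. *Machine Learning*, 2021.
18. B. Dai, X. Shen, W. Pan. Significance tests of feature relevance for a black-box learner. *IEEE TNNLS*, 2022.
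19. I. Verdinelli, L. Wasserman. Decorrelated variable importance. *JMLR*, 2024.
20. C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
21. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

## Appendix A. Extra content

### A.1 Comparison with the oracle RBPT

In the setting of Theorem 4.3, let $\kappa>0$ and $\lambda=0$. Suppose that $\omega(u)<u^2/(1+L\sqrt{2\Lambda/\kappa})^2$ for $u>0$. We show that $\mathbb E_P\varphi\to1$ whenever $\Omega_P>0$ and $\Omega_{P,2}\le0$.

Strong convexity gives

$$
C_P+\Omega_{P,2}=\mathsf E[\bar\ell(g^*,Z)-\bar\ell(h_P,Z)]\ge\kappa W_P/2.
$$

Hence $C_P\ge-\Omega_{P,2}$ and $C_P\ge\kappa W_P/2$. By (8) below, $\Omega_{P,1}\le L\sqrt{\Lambda W_P}$. Also $C_P\le1$, because it is a mean loss difference. It follows that

$$
\Omega_P\le L\sqrt{2\Lambda C_P/\kappa}+C_P\le\big(1+L\sqrt{2\Lambda/\kappa}\big)\sqrt{C_P}.
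$$

So $C_P>\omega(\Omega_P)$, and Theorem 4.3(b) applies.

### A.2 An audit without class constants

Suppose that Assumptions 3.1 and 3.2 hold and that $m^{\gamma/2}t_m\to\infty$. Omit Steps 2 and 3. Reject when $\varphi^0=1$ and at least one of the following holds:

$$
\hat D+s_m\ge\bar T^+,\qquad \frac1n\sum_i\big[\ell(\hat f(Z_i),Y_i)-\ell(\hat g_{(i)},Y_i)\big]\ge-s_m.
$$

The first clause is the audit with $\lambda=0$, $\omega(u)=u$ and $r_k=t_k$. Lemma B.4 and the proof of Theorem 4.3(b) apply to it, since they do not use $r_k=o(t_k)$.

This test satisfies the conclusion of Theorem 4.3(c). Under (3), the same proof works, because with $\lambda=0$ it uses only $\omega(u)\le u$. Under (2), the average in the second clause has conditional mean at least $-L\delta_m=o_{\mathcal P}(s_m)$ and fluctuations of order $n^{-1/2}=o(s_m)$.

It also has pointwise level $\alpha$ on $\mathcal P\cap\mathcal H_0$. If $\Omega_P\le0$, use the bound on $\varphi^0$ in Theorem 4.3(a). If $\Omega_P>0$, the first clause fails with probability tending to one, because $C_P=0$.

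In that case we must also have $R(g^*)>R_Z^*$. Otherwise $g^*(x,Z)$ would minimize $\bar\ell(\cdot,Z)$ for $P_{X\mid Z}$-almost every $x$, and hence for $Q^*$-almost every $x$. By convexity $h^*$ would also be a minimizer, giving $\Omega_P=0$. Since $R(\hat f)\le R_Z^*+2\hat e_m$, the second clause fails with probability tending to one as well.

## Appendix B. Technical proofs

Write $\hat\Omega_k=R(\hat h_k)-R(\hat g_k)$ and $v_k=\mathbb E_P[\hat\Omega_k]_{t_k}$. The number $v_k$ depends on $P$ and $k$, but not on $m$.

### B.1 Validity

**Lemma B.1.** *There is a sequence $\zeta_m\to0$ such that, for all $P$ and all learners,*

$$
\mathbb E_P\varphi^0\le\alpha+\zeta_m+2v_m/t_m.
$$

*Proof.* Given the training set, the $T_i$ are i.i.d. in $[-1,1]$ with mean $\hat\Omega_m$. Markov's inequality gives $\mathbb P_P(\hat\Omega_m>t_m/2)\le2v_m/t_m$.

It therefore suffices to take any sequence of laws on $[-1,1]$, with means $\mu_m\le t_m/2$ and variances $\nu_m^2$, and show that the screen's rejection probability has limit superior at most $\alpha$. Passing to subsequences, we may assume that $n\nu_m^2$ is bounded or tends to infinity.

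If $n\nu_m^2$ is bounded, then $n(\bar T-\mu_m)$ and $\sqrt n\,\hat\sigma$ have bounded second moments. Rejection requires

$$
n(\bar T-\mu_m)-\tau_\alpha\sqrt n\,\hat\sigma\ge nt_m/2\to\infty,
$$

so its probability tends to zero.

If $n\nu_m^2\to\infty$, the Lyapunov ratio is at most $2/(\sqrt n\,\nu_m)\to0$. Thus $\sqrt n(\bar T-\mu_m)/\nu_m$ is asymptotically standard normal. Moreover $\hat\sigma/\nu_m\to1$ in probability, because

$$
\operatorname{Var}\Big(\frac1n\sum_i(T_i-\mu_m)^2\Big)\le\frac{4\nu_m^2}n=o(\nu_m^4),\qquad \mathbb E(\bar T-\mu_m)^2=\frac{\nu_m^2}n.
$$

Rejection implies $\sqrt n(\bar T-\mu_m)\ge\tau_\alpha\hat\sigma$, an event whose probability tends to $\alpha$. ∎

**Lemma B.2.** *For every $P$, $\mathbb E_P\hat e_m\to0$. The convergence is uniform over any class with $Z\in[0,1]^d$ on which the functions $\bar\ell(u,\cdot)$ share a modulus of continuity.*

*Proof.* Both $\hat\ell$ and $\bar\ell$ are $L$-Lipschitz in $u$. Their largest difference is thus at most $2L\epsilon$ plus the sum of their absolute differences over a finite $\epsilon$-net of $\mathcal U$. So it suffices to treat one fixed $u$.

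Stone's theorem [20], in the form of [21, Theorem 6.1], says the following. If $j\to\infty$, $j/m\to0$ and distance ties have probability zero, then $j$-nearest-neighbour regression is consistent in mean square for every law with Euclidean covariates and a square-integrable response. Applying it to the response $\ell(u,Y)$ proves the first claim.

For the second claim, condition on the covariates. The noise in the average contributes at most $j^{-1/2}$ to the expected absolute error. To bound the bias, cut the cube, including the appended coordinate, into $N$ cells of diameter at most $\epsilon$. Among the $m$ training covariates and the fresh one, at most $Nj$ lie in cells with $j$ or fewer points. By exchangeability, all $j$ neighbours of the fresh point are within distance $\epsilon$ with probability at least $1-Nj/(m+1)$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

For a predictor $g$ and a predictor $f$ that depends only on $Z$, define

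$$
G(g,f)=R(f)-R(g)-\mathsf E\big[\hat\ell(f(Z),Z)-\hat\ell(g(X,Z),Z)\big].
$$

Since $R(f)=\mathsf E\,\bar\ell(f(Z),Z)$, we have

$$
|G(g,f)-C(g)|\le2\hat e_m. \tag{4}
$$

The population versions of the evidence and the claim are

$$
\tilde D=\max\{0,G(\hat g,\hat h),G(\hat g,\hat f)\},\qquad
\tilde V=\max\Big\{\hat\Omega_m,\ \lambda\mathsf E|T|,\ \max_{k\le K}(v_k-r_k)\Big\},
$$

where $T$ is the fitted loss difference at a fresh point.

**Lemma B.3.** *Let $\xi_m=|\hat D-\tilde D|+|\hat V-\tilde V|$. For all $P$ and all learners, $\mathbb E_P\xi_m\le7\eta_m=o(s_m)$.*

*Proof.* Condition on the training set. The averages $\bar T$ and $n^{-1}\sum_i|T_i|$ each have expected absolute deviation at most $n^{-1/2}$ from their conditional means. For each of the two statistics $\hat G$, the corresponding bound is $2n^{-1/2}$.

The map $x\mapsto[x]_{t_k}$ is 1-Lipschitz. Replacing each $\bar T_{k,b}$ by its conditional mean therefore changes $\hat v_k$ by at most $n^{-1/2}$ in expected absolute value. The result is an average of $B$ i.i.d. variables in $[0,1]$ with mean $v_k$. Hence $\mathbb E_P|\hat v_k-v_k|\le n^{-1/2}+B^{-1/2}$.

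Summing these bounds gives $\mathbb E_P\xi_m\le6n^{-1/2}+\eta_m\le7\eta_m$. Finally, $\eta_m/s_m\le\sqrt{\eta_m}\to0$. ∎

**Proof of Theorem 4.1.** Fix $P\in\mathcal H_0$.

Suppose first that $v_k\le r_k$ for every $k$. Lemma B.1 gives $\mathbb E_P\varphi\le\alpha+\zeta_m+2r_m/t_m$, which tends to $\alpha$.

Otherwise, $c:=v_{k_0}-r_{k_0}>0$ for some fixed $k_0$. Once $K\ge k_0$, we have $\tilde V\ge c$. Under the null $C(\hat g)=0$, so (4) gives $\tilde D\le2\hat e_m$. Since $\omega$ is nondecreasing and 1-Lipschitz, rejection implies

$$
\omega(c)\le\omega(\tilde V)\le\tilde D+s_m+\xi_m\le2\hat e_m+s_m+\xi_m.
$$

Markov's inequality and Lemmas B.2 and B.3 now give

$$
\mathbb E_P\varphi\le\frac{2\,\mathbb E_P\hat e_m+s_m+7\eta_m}{\omega(c)}\to0.\qquad\blacksquare
$$

### B.2 Rejection probability

Let $w=dQ^*/dP_{X\mid Z}$. By Assumption 3.2, $\mathsf E[w\mid Z]=1$ and $\mathsf E(w-1)^2\le\Lambda$. Put

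$$
D^*=\max\{0,G(g^*,h^*),G(g^*,\hat f)\}.
$$

**Lemma B.4.** *Under Assumptions 3.1 and 3.2, $\delta_m=O_{\mathcal P}(m^{-\gamma/2})$. If $m^{\gamma/2}t_m\to\infty$, then $\bar r_m=o(t_m)$. Under Assumption 4.2(i),*

$$
v_k\le\Omega_P^++\bar r_k\quad\text{for all }k, \tag{5}
$$

$$
\hat D-\omega(\hat V)=D^*-\omega(V_P)+o_{\mathcal P}(s_m). \tag{6}
$$

*Proof.* At each value of $Z$,

$$
\|\hat h-h^*\|\le2M\,d_{\rm TV}(\hat Q_m,Q^*)+\int\|\hat g-g^*\|\,w\,dP_{X\mid Z}.
$$

The Cauchy–Schwarz inequality then gives

$$
\delta_m\le\big(1+\sqrt{1+\Lambda}\big)\big(\mathsf E\|\hat g-g^*\|^2\big)^{1/2}+2M\,\mathsf E\,d_{\rm TV}(\hat Q_m,Q^*)=O_{\mathcal P}(m^{-\gamma/2}).
$$

If $m^{\gamma/2}t_m\to\infty$, then $\min\{1,L\delta_m/t_m\}$ is bounded and $o_{\mathcal P}(1)$. Its expectation tends to zero uniformly, so $\bar r_m=o(t_m)$.

The Lipschitz property yields

$$
|\hat\Omega_k-\Omega_P|\le L\delta_k,\qquad \mathsf E|T-T^*|\le L\delta_m,\qquad |\tilde D-D^*|\le2L\delta_m. \tag{7}
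$$

The first bound gives $[\hat\Omega_k]_{t_k}\le\Omega_P^++\min\{t_k,L\delta_k\}$, which proves (5). It follows that $v_k-r_k\le\Omega_P^+\le V_P$ for every $k$. With (7), this gives $|\tilde V-V_P|\le L\delta_m$. The remainder in (6) is therefore at most $\xi_m+3L\delta_m=o_{\mathcal P}(s_m)$ in absolute value. ∎

**Lemma B.5.** *Suppose that Assumptions 3.2 and 4.2(ii) hold. For every $P\in\mathcal P^\dagger$ and every training set,*

$$
D^*\ge\omega(V_P)-(-\Omega_P)^+.
$$

*Proof.* We have $h^*-h_P=\mathsf E[(w-1)(g^*-h_P)\mid Z]$. By Cauchy–Schwarz,

$$
\mathsf E\|h^*-h_P\|\le\sqrt{\Lambda W_P}. \tag{8}
$$

Hence $S_P\le L\,\mathsf E\|g^*-h^*\|\le L(1+\sqrt\Lambda)\sqrt{W_P}$, and

$$
\omega(\lambda S_P)\le\lambda^2L^2W_P\le\kappa W_P/2. \tag{9}
$$

Also, $\hat\ell(\cdot,z)$ is an average of losses, so it is $L$-Lipschitz and $\kappa$-strongly convex.

*Suppose that (3) holds.* Jensen's inequality and the bound $\|h^*-h_P\|\le2M\,d_{\rm TV}(Q^*,P_{X\mid Z})$ give

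$$
\begin{aligned}
G(g^*,h^*)&=\Omega_P+\mathsf E[\hat\ell(g^*,Z)-\hat\ell(h_P,Z)]+\mathsf E[\hat\ell(h_P,Z)-\hat\ell(h^*,Z)]\\
&\ge\Omega_P+\kappa W_P/2-2ML\,\mathsf E\,d_{\rm TV}(Q^*,P_{X\mid Z})\\
&\ge\Omega_P+\omega(\lambda S_P),
\end{aligned}
$$

where the last step uses (3) and (9). Since $\omega(u)\le u$, we have $\omega(V_P)\le\Omega_P^++\omega(\lambda S_P)$. The claim follows.

*Suppose that (2) holds.* Define

$$
\rho(u,z)=\hat\ell(u,z)-\hat\ell(\hat f(z),z),\qquad A=\mathsf E\,\rho(g^*,Z).
$$

Because $\hat f(z)$ is a minimizer, $\frac\kappa2\|u-\hat f(z)\|^2\le\rho(u,z)\le1$. Moreover, $h_P$ is the best mean-square approximation of $g^*$ by a function of $Z$. Since $R(\hat f)\ge R_Z^*\ge R(g^*)$, we obtain

$$
D^*\ge G(g^*,\hat f)=R(\hat f)-R(g^*)+A\ge A\ge\kappa W_P/2\ge\omega(\lambda S_P).
$$

Next use Jensen's inequality under $Q^*$, then Cauchy–Schwarz and $\rho^2\le\rho$:

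$$
\mathsf E\,\rho(h^*,Z)\le\mathsf E[w\,\rho(g^*,Z)]=A+\mathsf E[(w-1)\rho(g^*,Z)]\le A+\sqrt{\Lambda A}.
$$

As $A\le D^*$, this gives

$$
D^*\ge G(g^*,h^*)=\Omega_P+A-\mathsf E\,\rho(h^*,Z)\ge\Omega_P-\sqrt{\Lambda D^*}.
$$

If $D^*\le1$, then $\Omega_P\le(1+\sqrt\Lambda)\sqrt{D^*}$, so $D^*\ge\omega(\Omega_P^+)$. If $D^*>1$, that inequality is immediate. Hence $D^*\ge\omega(V_P)$. ∎

**Proof of Theorem 4.3.**

(a) If $\Omega_P\le0$, then (5) gives $v_m\le\bar r_m=o(t_m)$. Apply Lemma B.1.

(b) By (4), $|D^*-C_P^+|\le2\hat e_m$. Together with (6), this yields

$$
\hat D+s_m-\omega(\hat V)=C_P^+-\omega(V_P)+o_{\mathcal L}(1),
$$

which proves the first statement. For the second, take $\mathcal L=\{P\}$. Then $\bar T\to\Omega_P>0$ in probability while the screen's threshold tends to zero, so $\mathbb E_P\varphi^0\to1$.

(c) The event $\varphi\ne\varphi^0$ requires that the screen reject and the audit fail. If $\Omega_P\ge-s_m/2$, then Lemma B.5 and (6) give

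$$
\hat D+s_m-\omega(\hat V)\ge s_m/2+o_{\mathcal P}(s_m).
$$

So the audit fails with uniformly vanishing probability.

If $\Omega_P<-s_m/2$, then $\bar T\le-s_m/2+o_{\mathcal P}(s_m)$, by (7) and $s_m\ge n^{-1/4}$. Since $\hat\sigma\le1$, the screen can reject only if $\bar T\ge-|\tau_\alpha|/\sqrt n$. This also has uniformly vanishing probability.

(d) By (7), the conditional variance of $T$ is within $4L\delta_m$ of $\sigma_P^2$. The summands are bounded and $\sigma_P$ is bounded below. The Berry–Esseen theorem, applied given the training set, shows that $N_m=\sqrt n(\bar T-\hat\Omega_m)/\sigma_P$ is asymptotically standard normal, uniformly over $\mathcal P$. Chebyshev's inequality gives $\hat\sigma/\sigma_P=1+o_{\mathcal P}(1)$.

Furthermore, $\sqrt n\,t_m\to0$ and $\sqrt n(\hat\Omega_m-\Omega_P)=o_{\mathcal P}(1)$. Each of $\varphi^0$ and $\varphi^{\rm RBPT}$ thus compares a variable $N_m+o_{\mathcal P}(1)$ with $\tau_\alpha-\sqrt n\,\Omega_P/\sigma_P$. Since $\Phi$ is Lipschitz, both satisfy (1). Since $\varphi^0\le\varphi^{\rm RBPT}$, the probability that they differ is the difference of their expectations, which tends to zero uniformly. ∎

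**Proof of Corollary 4.4.** Pointwise level is Theorem 4.1. At a null with $\Omega_P>0$, we have $C_P=0<\omega(V_P)$. Theorem 4.3(b) then gives $\mathbb E_P\varphi\to0$, while (1) gives $\mathbb E_P\varphi^{\rm RBPT}\to1$.

Since $|T^*|\le1$, we have $S_P\ge\sigma_P^2$. For $\lambda>0$, it follows that $\omega(V_P)\ge\omega(\lambda\inf_{\mathcal P}\sigma_P^2)>0$. Thus Theorem 4.3(b) applies to all nulls in $\mathcal L$ with a single $\epsilon$. The power statement follows from parts (c) and (d). ∎

### B.3 Weak dependence

**Proof of Theorem 4.5.** The tuning is admissible, so Theorem 4.1 gives the level. Let $a_k=\mathsf E(\hat g_k-f_1)^2$ and $b_k=\mathsf E(\hat h_k-f_2)^2$. Then $\hat\Omega_k=\Delta_P+b_k-a_k$. Cauchy–Schwarz, applied given $Z$, yields

$$
b_k\le(1+\Lambda)\,\mathsf E(\hat g_k-f_2)^2\le2(1+\Lambda)(a_k+\Delta_P).
$$

Hence $v_k\le(3+2\Lambda)\Delta_P+r_k$ for every $k$, and $\omega(\tilde V)\le\Delta_P+a_m$. Since $\hat f$ minimizes $\hat\ell$,

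$$
\tilde D\ge G(\hat g,\hat f)\ge R(\hat f)-R(\hat g)\ge\Delta_P-a_m.
$$

Therefore $\hat D-\omega(\hat V)\ge-2a_m-\xi_m$, and the right side is $o_{\mathcal P}(s_m)$. The audit is passed with probability tending to one, uniformly over $\mathcal P$.

For the screen, $|T|\le2|\hat g-\hat h|$ gives $\mathsf ET^2\le16(2+\Lambda)(a_m+\Delta_P)$. Consequently,

$$
|\bar T-\hat\Omega_m|+\frac{|\tau_\alpha|\hat\sigma}{\sqrt n}=O_{\mathcal P}\Big(\sqrt{\frac{\epsilon_m+\Delta_P}n}\Big)=o_{\mathcal P}(t_m+\Delta_P).
$$

If $\Delta_P=0$, then $\hat\Omega_m\le b_m=o_{\mathcal P}(t_m)$, so the rejection probability tends to zero uniformly. If $\Delta_P\ge2t_m$, then $\hat\Omega_m-t_m\ge\Delta_P/2-a_m$ with $a_m=o_{\mathcal P}(t_m)$, so it tends to one uniformly. ∎

### B.4 The converse

**Proof of Theorem 5.1.** For (a), take $\lambda=0$ and $\omega(u)=\int_0^u\min\{1,\beta(v)\}\,dv$. This function is admissible and $\omega\le\beta$. Choose the remaining tuning to satisfy Assumption 4.2(i), and apply Theorems 4.1 and 4.3(b).

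For (b) and (c), note that $P_{a,\psi}(\cdot\mid z)$ is a mixture of the two product laws $(1\pm ax)(1\pm ay)/4$, with matching signs. We have $h^*=0$, $T^*=XY/4-1/16$ and $\operatorname{Cov}(X,Y\mid Z)=a^2(1-\psi(Z)^2)$. Direct calculation gives

$$
\Omega_P=\frac{4a^2-1}{16},\qquad C_P=\frac{a^2}4\int_0^1(1-\psi^2),\qquad \sigma_P^2=\frac{1-a^4}{16}\ge\frac3{64},
$$

and $\chi^2(Q^*\|P_{X\mid Z})=a^2\psi^2/(1-a^2\psi^2)\le1$. The law is null exactly when $|\psi|=1$ almost everywhere. Otherwise $C_P>0$.

Fix $a$. Give the unit ball of $L^\infty[0,1]$ its weak-\* topology, in which it is compact and metrizable. For any possibly randomized test $\phi_m$, the map $\pi_m(\psi)=\mathbb E_{P_{a,\psi}}\phi_m$ is continuous. Indeed, it is a finite sum of terms

$$
\int F(z_1,\dots,z_q)\,\psi(z_1)\cdots\psi(z_q)\,dz_1\cdots dz_q
$$

with $F$ bounded. Such a term is continuous when $F$ is a product of functions of one variable. Linear combinations of these products are dense in $L^1$, and the resulting approximation is uniform in $\psi$.

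The nulls form the set $\bigcap_q\{\psi:\int\psi^2>1-1/q\}$. Each set in this intersection is open, by weak lower semicontinuity of the $L^2$ norm. The nulls are also dense. To see this, split $[0,1]$ into $q$ equal intervals, replace $\psi$ on each by a $\pm1$-valued function with the same average, and let $q\to\infty$. The alternatives are dense too, since $(1-1/q)\psi\to\psi$.

For (b), suppose that $\beta(u_0)=0$, and choose $a$ so that $\Omega_P=\min\{u_0,1/16\}$. Every alternative $P_{a,\psi}$ then lies in $\mathcal A_\beta$. If the test is consistent on these laws, each open set

$$
O_q=\bigcup_{m\ge q}\{\psi:\pi_m(\psi)>1-1/q\}
$$

contains all the alternatives and is therefore dense. By Baire's theorem, some null belongs to every $O_q$. At that null $\limsup_m\pi_m=1$, which contradicts pointwise level $\alpha<1$.

For (c), continuity of $\pi_m$ and density of the nulls give $\sup_{\psi\text{ null}}\pi_m(\psi)\ge\pi_m(0)\to1$. ∎
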